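\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\bf A short proof of the Central Limit Theorem in Lebesgue--Riesz spaces}\\[2mm]
{\bf of even exponent for strongly mixing random sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

We give an elementary proof of the Central Limit Theorem (CLT) of Formica, Ostrovsky and Sirota in the space $L(s)$, $s$ even. It concerns strongly mixing, possibly non-stationary sequences of centered random fields whose normed sums have convergent covariances. For a finite measure we prove it under the original mixing, moment and weak convergence hypotheses.

For an infinite measure the original statement is false. Our proof covers this case when the moment hypothesis is written in a mixed norm. We also give the exact tail condition that must be added to the original hypotheses.

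\begin{center}{\bf Key words and phrases}\end{center}

Random fields, normed sums, Central Limit Theorem, Lebesgue--Riesz space, strong mixing, covariance inequality, even moments, Bernstein blocks, tightness.

\section{Setting of the problem, definitions, earlier results.}

Let $(T,\mu)$ be a $\sigma$-finite separable measure space. Fix an even integer $s\ge2$ and a real number $v>s$. We write $\|\cdot\|$ for the norm of the separable Banach space $L(s)=L^s(T,\mu)$. For $x$ in the dual space $L(s')$, $s'=s/(s-1)$, put $\langle f,x\rangle=\int_T fx\,d\mu$.

For a random variable $\zeta$ and a jointly measurable random field $X$ on $T$ put
$$
\|\zeta\|_q=(\E|\zeta|^q)^{1/q},\qquad
[X]_q=\Big(\int_T\|X(t)\|_q^s\,\mu(dt)\Big)^{1/s}.
$$
In particular $[X]_s^s=\E\|X\|^s$.

Let $\xi_1,\xi_2,\ldots$ be jointly measurable random fields, with every $\xi_i(t)$ centered and square integrable. Put
$$
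S_n=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad R_n(t,u)=\E\,S_n(t)S_n(u).
$$
We assume throughout that the finite limit
\begin{equation}\label{R}
R(t,u)=\lim_{n\to\infty}R_n(t,u),\qquad t,u\in T,
\end{equation}
exists, and denote by $S$ a centered Gaussian field with covariance $R$. This is the setting of \cite{FOS}, where (\ref{R}) enters the definition of the limit field.

\medskip
{\bf Definition 1.1.} The sequence $\{\xi_i\}$ {\it satisfies the CLT in} $L(s)$ if the $\xi_i$ and a jointly measurable version of $S$ lie in $L(s)$ almost surely, and $S_n\to S$ in distribution in $L(s)$. Versions are understood up to a $\mu$-null set of points $t$.
\medskip

For real strongly mixing sequences the CLT goes back to Rosenblatt \cite{Ros} and Ibragimov \cite{Ibr}; for non-stationary ones see Herrndorf \cite{Her}. Stationary sequences in a Hilbert space are treated in \cite{MO}, \cite{PR}, \cite{MPU}. Stationary ergodic sequences in $2$-smooth Banach spaces with a Schauder basis are treated in \cite{Big}.

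Formica, Ostrovsky and Sirota \cite[Theorem 3.1]{FOS} state a CLT in $L(s)$ without stationarity; that $s$ is even is specified in their Remark 3.1. Their argument, the only one we know for this statement, quotes three results: Utev's moment inequality, a one-dimensional CLT for mixing sequences, and a factorization of random elements through a compact operator.

\medskip
{\bf The aim of this note is to prove the theorem without these three results. We split each summand once, into a bounded finite-dimensional part and a small remainder. Bernstein's blocks handle the first part, and a count of indices handles the second.}
\medskip

Let $M_a^b$ be the $\sigma$-field generated by the null sets and the variables $\xi_i(t)$, $a\le i\le b$, $t\in T$. The strong mixing coefficients form the non-increasing sequence
$$
\alpha(r)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in M_1^k,\ B\in M_{k+r}^n,\ k\ge1,\ n\ge k+r\big\}.
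$$
The hypotheses of \cite[Theorem 3.1]{FOS} are
\begin{gather}
\sum_{r\ge1}(r+1)^{s/2-1}\alpha(r)^{1-s/v}<\infty,\label{A}\\
\sup_i\int_T\E|\xi_i(t)|^v\,\mu(dt)<\infty,\label{B}\\
\xi_i\ \text{converges in distribution in } L(s).\label{C}
\end{gather}
Condition (\ref{A}) is written there as $Z[\alpha](s,v)<\infty$.

The only fact about mixing that we quote is Davydov's covariance inequality; see \cite{Dav} and \cite[Section 1.2.2]{Dou}. If $U$ and $V$ are real and measurable for $M_1^k$ and $M_{k+r}^n$ respectively, then
\begin{equation}\label{D}
|\Cov(U,V)|\le8\,\alpha(r)^{1-1/p-1/q}\,\|U\|_p\|V\|_q
\end{equation}
for $p,q\in(1,\infty]$ with $1/p+1/q<1$.

We also record a point of measurability. If $[X]_2<\infty$, then $\langle X,x\rangle$ lies in the closed linear span of the $X(t)$ in $L^2(\Omega)$. Indeed, by Fubini's theorem it is orthogonal to every variable orthogonal to them. Since $L(s)$ is separable, $\xi_i$ is therefore an $M_i^i$-measurable element of $L(s)$ whenever $[\xi_i]_2<\infty$.

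\section{Moment estimate for sums of small random fields. Sums of bounded variables.}

The first proposition shows that small summands have small normed sums, even if their moments of order $v$ are merely bounded. The method of expanding an even power and sorting the terms by the gaps between indices is classical; see Yokoyama \cite{Yok}. Scalar bounds that separate short gaps from long ones, as ours does, are due to Andrews and Pollard \cite{AP} and to Cox and Kim \cite{CK}.

\medskip
{\bf Proposition 2.1.} {\it Let $X_i$ be centered jointly measurable fields such that $X_i(t)$ is $M_i^i$-measurable, $[X_i]_s\le\delta$ and $[X_i]_v\le M$. Then for all integers $n,m\ge1$}
\begin{equation}\label{mom}
\E\Big\|n^{-1/2}\sum_{i=1}^nX_i\Big\|^s\le
C_s\Big(\delta^sm^{s/2}+M^s\sum_{r\ge m}(r+1)^{s/2-1}\alpha(r)^{1-s/v}\Big),
\end{equation}
{\it where $C_s$ depends only on $s$.}

\medskip
{\bf Proof.} Since $s$ is even, the left side is at most
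$$
s!\,n^{-s/2}\sum_I|e_I|,\qquad e_I=\int_T\E\,X_{i_1}(t)\cdots X_{i_s}(t)\,\mu(dt),
$$
where $I$ runs over the tuples $1\le i_1\le\dots\le i_s\le n$. Sort the tuples by
$$
r(I)=\max_j\ \min_{l\ne j}|i_j-i_l|\in\{0,\dots,n-1\}.
$$

{\it Size of a term.} H\"older's inequality gives $|e_I|\le\delta^s$. Suppose now that $r(I)=r\ge1$, with the maximum attained at $j$. For fixed $t$ write the product as $UXV$. Here $X=X_{i_j}(t)$, while $U$ and $V$ are the products, possibly empty, of the earlier and the later factors. As $\E X=0$,
$$
\E\,UXV=\Cov(U,XV)+\E U\cdot\Cov(X,V).
$$
Both covariances are taken across a gap of at least $r$. By (\ref{D}) and H\"older's inequality, each summand has modulus at most $8\alpha(r)^{1-s/v}\prod_l\|X_{i_l}(t)\|_v$. H\"older's inequality in $t$ then gives
$$
|e_I|\le16\,\alpha(r)^{1-s/v}M^s.
$$

{\it Number of terms.} Let $r(I)=r\ge0$, and cut $I$ at each gap $i_{l+1}-i_l$ larger than $r$. Every piece has at least two entries, so there are $c\le s/2$ pieces. One of the $s-c$ uncut gaps equals $r$. The positions of the cuts and of this gap can be chosen in at most $s2^s$ ways. After that, $I$ is determined by the first entry of each piece and the lengths of the other uncut gaps. Because $r+1\le n$, this leaves at most
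$$
n^c(r+1)^{s-c-1}\le n^{s/2}(r+1)^{s/2-1}
$$
possibilities.

Use the first bound on $|e_I|$ for $r<m$ and the second for $r\ge m$. This gives (\ref{mom}). \hfill Q.E.D.

\medskip
For a centered square integrable variable $W$ put
$$
\Delta(W)=\big|\E e^{\ii W}-e^{-\E W^2/2}\big|.
$$
The functions $e^{\ii y}$ and $e^{-y^2/2}$ are $1$-Lipschitz, so
\begin{equation}\label{lip}
\Delta(W)\le\Delta(V)+2\|W-V\|_2 .
\end{equation}
The second proposition is well known. We include its proof by Bernstein's blocks \cite{Ber}, \cite{Ibr}, which is brief for bounded variables.

\medskip
{\bf Proposition 2.2.} {\it Assume (\ref{A}). Let $z_i$ be real, centered, $M_i^i$-measurable variables bounded in modulus by a constant $B$. Put $W_n=n^{-1/2}\sum_{i\le n}z_i$. Then $\Delta(W_n)\to0$.}

\medskip
{\bf Proof.} Constants $C$ below do not depend on $n$. By (\ref{A}) and monotonicity, $\alpha(r)\le Cr^{-\theta}$ with $\theta=v/(v-s)>1$. By (\ref{D}), $|\E z_iz_j|\le C\alpha(|i-j|)$ for $i\ne j$. Hence $\E(\sum_{i\in J}z_i)^2\le C|J|$ for every finite set $J$.

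Fix $1/(1+\theta)<b<a<1/2$. Divide $\{1,\dots,n\}$ into consecutive blocks of alternating lengths $p=\lfloor n^a\rfloor$ and $q=\lfloor n^b\rfloor$; the last block may be incomplete. Let $V_1,\dots,V_k$ be the contributions of the long blocks to $W_n$, and let $V=\sum_jV_j$. Then $k\le Cn^{1-a}$ and $|V_j|\le h:=Bn^{a-1/2}$. Once $h\le1$, Taylor's formula gives
$$
\Delta(V_j)\le\tfrac16\E|V_j|^3+\tfrac18(\E V_j^2)^2\le h\,\E V_j^2 .
$$
We now have four estimates:
\begin{align*}
\|W_n-V\|_2^2&\le Ckq/n\le Cn^{b-a},\\
\Big|\E e^{\ii V}-\prod_j\E e^{\ii V_j}\Big|&\le Ck\alpha(q)\le Cn^{1-a-\theta b},\\
\Big|\prod_j\E e^{\ii V_j}-\prod_je^{-\E V_j^2/2}\Big|&\le h\sum_j\E V_j^2\le Ch,\\
\Big|\sum_j\E V_j^2-\E V^2\Big|&\le C\sum_{r\ge q}\alpha(r).
\end{align*}
For the second, detach one block at a time and apply (\ref{D}) to real and imaginary parts. All four bounds tend to zero. The last three give $\Delta(V)\to0$, and the first, with (\ref{lip}), gives $\Delta(W_n)\to0$. \hfill Q.E.D.

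\section{Main result: Central Limit Theorem for strongly mixing random fields in $L(s)$.}

{\bf Theorem 3.1.} {\it Let $s\ge2$ be even and $v>s$. Assume (\ref{R}) and (\ref{A}). Suppose that the laws of the $\xi_i$ are tight in $L(s)$ and that}
\begin{equation}\label{M}
M:=\sup_i\,[\xi_i]_v<\infty .
\end{equation}
{\it Then $\{\xi_i\}$ satisfies the CLT in $L(s)$.}

{\it In particular, if $\mu(T)<\infty$, the CLT holds under the hypotheses (\ref{R})--(\ref{C}) of \cite{FOS}.}

\medskip
{\bf Proof.} The last assertion follows from the first. Indeed, (\ref{C}) implies tightness, and for a finite measure (\ref{B}) implies (\ref{M}) by H\"older's inequality.

Minkowski's integral inequality, with exponent $v/s$, gives $\E\|\xi_i\|^v\le M^v$. Proposition 2.1 with $\delta=M$ gives $\sup_n[S_n]_s<\infty$.

\smallskip
{\it Step 1: splitting.} Given $\varepsilon>0$, take a compact set $K\subset L(s)$ with $\PP(\xi_i\notin K)\le\varepsilon$ for all $i$. Take a finite $\varepsilon/2$-net for $K$ consisting of simple functions. These are linear combinations of the indicators of disjoint sets $A_1,\dots,A_d$ of finite positive measure. The averaging operator
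$$
\Pi f=\sum_{j=1}^d\frac{1_{A_j}}{\mu(A_j)}\int_{A_j}f\,d\mu
$$
is a contraction of $L(s)$ that fixes the net. Hence $\|f-\Pi f\|\le\varepsilon$ on $K$. Put
$$
Y_i=1_{\{\xi_i\in K\}}\,\Pi\xi_i,\qquad \xi_i'=Y_i-\E Y_i,\qquad \xi_i''=\xi_i-\xi_i',
$$
and write accordingly $S_n=S_n'+S_n''$. The $\xi_i'$ are uniformly bounded and lie in the finite-dimensional range of $\Pi$.

By Minkowski's inequality $\|Y_i(t)\|_v\le\Pi(\|\xi_i(\cdot)\|_v)(t)$, so $[Y_i]_v\le M$. Also
$$
\|\xi_i-Y_i\|\le\varepsilon+\|\xi_i\|\,1_{\{\xi_i\notin K\}} .
$$
The field $\xi_i''$ is obtained by centering $\xi_i-Y_i$, which at most doubles the norms $[\,\cdot\,]_q$. With H\"older's inequality we get
$$
[\xi_i'']_v\le4M,\qquad [\xi_i'']_s\le2\big(\varepsilon+M\varepsilon^{1/s-1/v}\big).
$$
Apply (\ref{mom}) to the $\xi_i''$, and let first $\varepsilon\to0$ and then $m\to\infty$. By (\ref{A}),
\begin{equation}\label{small}
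\gamma(\varepsilon):=\sup_n\,[S_n'']_s\to0\qquad(\varepsilon\to0).
\end{equation}

\smallskip
{\it Step 2: tightness.} For fixed $\varepsilon$ the $S_n'$ lie in one finite-dimensional space and have bounded moments of order $s$, so their laws are tight. Let $\eta>0$. By (\ref{small}) and Markov's inequality there are compact sets $K_j$ with
$$
\sup_n\PP\big(\operatorname{dist}(S_n,K_j)>1/j\big)\le\eta2^{-j},\qquad j\ge1.
$$
The set $\bigcap_j\{f:\operatorname{dist}(f,K_j)\le1/j\}$ is closed and totally bounded, hence compact. It contains each $S_n$ with probability at least $1-\eta$. (This is the usual flat concentration argument of de Acosta \cite{Aco}.)

\smallskip
{\it Step 3: the limit.} Fix $x\in L(s')$. Proposition 2.2 applies to $z_i=\langle\xi_i',x\rangle$, so (\ref{lip}) gives
$$
\limsup_n\Delta(\langle S_n,x\rangle)\le2\|x\|_{L(s')}\,\gamma(\varepsilon).
$$
By (\ref{small}) the left side is zero.

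Since $|R_n(t,u)|\le\|S_n(t)\|_s\|S_n(u)\|_s$, the $R_n$ are bounded in $L^s(\mu\otimes\mu)$. They converge to $R$ pointwise, and therefore weakly in this space. As $\E\langle S_n,x\rangle^2$ is the integral of $R_n(t,u)x(t)x(u)$, we obtain
\begin{equation}\label{cf}
\E e^{\ii\langle S_n,x\rangle}\to
\exp\Big(-\frac12\int_T\!\int_TR(t,u)x(t)x(u)\,\mu(dt)\mu(du)\Big).
\end{equation}
Characteristic functionals determine laws on $L(s)$. By Step 2 and Prokhorov's theorem, $S_n$ therefore converges in distribution to the centered Gaussian law on $L(s)$ with covariance kernel $R$. This is the law of $S$; the routine verification is Remark 3.1. \hfill Q.E.D.

\medskip
{\bf Remark 3.1 (the limit as a field).} By Fatou's lemma $[S]_2<\infty$. If $S$ is jointly measurable, then $\E\|S\|^s=(s-1)!!\,[S]_2^s<\infty$. Moreover $\langle S,x\rangle$ lies in the Gaussian space $H$, the closed span of the $S(t)$. By Fubini's theorem the characteristic functional of $S$ is then the right side of (\ref{cf}).

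A jointly measurable version does exist. Define $\int_{A_j}S\,d\mu\in H$ by duality in $H$. This defines a jointly measurable field $\Pi S$. For each $t$, expanding the square gives
$$
\|S(t)-\Pi S(t)\|_2=\lim_n\|S_n(t)-\Pi S_n(t)\|_2,
$$
because $R_n$ and $R_n(t,\cdot)$ converge weakly as in Step 3. Since $S_n-\Pi S_n=S_n''-\Pi S_n''$, Fatou's lemma yields $[S-\Pi S]_2\le2\gamma(\varepsilon)$. Choose $\varepsilon_k$ with $\sum_k\gamma(\varepsilon_k)<\infty$, and let $\Pi_k$ be the corresponding operators. Then $\Pi_kS(t)\to S(t)$ almost surely for almost every $t$, and the pointwise limit is the required version.

\medskip
{\bf Remark 3.2.} If $\mu(T)<\infty$, then $L(s)$ embeds continuously in $L(p)$ for each real $p\in[1,s]$. So the hypotheses of Theorem 3.1 give the CLT in all these spaces. This recovers the extension to other exponents in \cite[Remark 3.1]{FOS}.

\section{The case of an infinite measure.}

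Theorem 3.1 allows $\mu(T)=\infty$. So does the statement in \cite{FOS}, with (\ref{B}) in place of (\ref{M}), but in that form it is false.

\medskip
{\bf Example 4.1.} Let $\mu$ be counting measure on $T=\{1,2,\ldots\}$. Let $\tau$ be a random positive integer with $\PP(\tau\ge t)=(1+\log t)^{-2/s}$, and let $\sigma$ be an independent symmetric sign. Take for $\xi_i$ independent copies of
$$
\xi(t)=\sigma\,t^{-1/s}\,1_{\{t\le\tau\}} .
$$
Each $\xi_i$ has finite support and so belongs to $L(s)$. Conditions (\ref{R}), (\ref{A}) and (\ref{C}) hold trivially, and (\ref{B}) holds because $\sum_tt^{-v/s}<\infty$. However,
$$
\sum_tR(t,t)^{s/2}=\sum_t\frac1{t(1+\log t)}=\infty ,
$$
so $\E\|S\|^s=\infty$. By Fernique's theorem \cite{Fer}, the norm of a Gaussian element of a separable Banach space has finite moments of all orders. Hence $S$ is not a random element of $L(s)$, and the CLT fails.

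\medskip
Escape of mass to infinity is the only obstruction.

\medskip
{\bf Theorem 4.1.} {\it Let $s\ge2$ be even and $v>s$, and assume (\ref{R})--(\ref{C}). Let $T_k$ be sets of finite measure increasing to $T$. Then $\{\xi_i\}$ satisfies the CLT in $L(s)$ if and only if}
\begin{equation}\label{tail}
\lim_{k\to\infty}\ \sup_n\PP\big(\|1_{T\setminus T_k}S_n\|>\eta\big)=0\qquad\text{\it for every }\eta>0 .
\end{equation}

{\bf Proof.} The CLT implies tightness, and $\|1_{T\setminus T_k}f\|\to0$ uniformly on compact sets. This gives (\ref{tail}).

Conversely, Theorem 3.1 applied on each $T_k$ shows that $S$ has a jointly measurable version and that $1_{T_k}S_n\to1_{T_k}S$ in distribution. By (\ref{tail}) and the argument of Step 2, the laws of the $S_n$ are tight. If $G$ is any subsequential limit, then $1_{T_k}G$ has the law of $1_{T_k}S$ for every $k$. Letting $k\to\infty$, we find that $S\in L(s)$ almost surely and that $G$ has the law of $S$. \hfill Q.E.D.

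\section{Concluding remarks.}

{\bf A.} The devices used above are classical, and the saving comes from their arrangement. The single estimate (\ref{small}) gives tightness and also reduces the one-dimensional problem to bounded variables. No moment inequality or limit theorem for mixing sums has to be quoted.

\medskip
{\bf B.} The proof in \cite{FOS} uses a compact operator $U$ on $L(v)$ with $\sup_i\E\|U^{-1}\xi_i\|_{L(v)}^v<\infty$. Such an operator need not exist, even for Lebesgue measure on $[0,1]$. Let $\xi_i=\sigma_if_i$, where the $\sigma_i$ are independent symmetric signs and $f_i=i^{1/v}1_{(0,1/i)}$. Conditions (\ref{R})--(\ref{C}) hold, with $R=0$. The existence of $U$ would make $\{f_i\}$ relatively compact in $L(v)$. This is impossible, since $\|f_i\|_{L(v)}=1$ and $f_i\to0$ pointwise. Thus the splitting in Step 1 also closes a gap in the original argument.

\medskip
{\bf C.} The parity of $s$ is needed only for the expansion in Proposition 2.1. We have not tried to optimize the constant $C_s$, and we do not treat the separate result of \cite{FOS} on superstrong mixing.

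\end{document}
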